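# On the relationship between probabilistic constrained and linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint probabilistic constraint with random right hand side is considered, together with the linear programming relaxation of its standard mixed integer formulation. For a normal random vector with $r$ components and arbitrary correlations, the relaxation is proved to be exact under an explicit condition on the prescribed probability $p$. The condition holds, for example, if $p=0.9$, $r\le 600$, or $p=0.95$, $r\le 400\,000$. For large $r$ it amounts to $1-p\lesssim 1/(2\ln r)$, and this threshold is sharp. Under a slightly stronger condition we also treat the problem with $N$ sampled scenarios, of which $k\ge Cr\ln N$ may be violated. With high probability every feasible point of the relaxation violates at most $k+O(k^{1/3}(r\ln N)^{2/3})$ scenarios. Apart from the logarithm, no convex relaxation has a better worst case bound. In this range the probabilistic constraint can be replaced, to any given relative accuracy in $1-p$, by a linear system of polynomial size. Weaker results are proved for convex functions of a normal vector and for logconcave distributions.

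## 1 Introduction

Probabilistic constraints go back to Charnes, Cooper, Symonds (1958), and joint constraints to Miller, Wagner (1965) and Prékopa (1970). The basic problem is

$$
\begin{aligned}
&\min c^Tx\\
&\text{subject to}\\
&Ax\ge b,\quad x\ge 0\\
&P(Tx\ge \xi)\ge p,
\end{aligned}\tag{1}
$$

where $\xi$ is a random vector in $R^r$ with c.d.f. $F$, and $0<p<1$. The last constraint says that $Tx$ belongs to

$$Z_p=\{z\mid F(z)\ge p\}.$$

The minimal elements of $Z_p$ are the $p$-efficient points (Prékopa, 1990). If $\xi$ has finite support and these points are $s_1,\dots,s_M$, then (1) is a disjunctive programming problem. Its convexification is

$$
\begin{aligned}
&\min c^Tx\\
&\text{subject to}\\
&Ax\ge b,\quad x\ge0\\
&Tx\ge\sum_{i=1}^M\lambda_is_i,\quad \sum_{i=1}^M\lambda_i=1,\quad\lambda\ge0.
\end{aligned}\tag{2}
$$

Prékopa (2007) showed that the dual of (2) is a multiobjective problem. He carried this relationship over to continuous distributions and proposed to solve both problems by inner and outer linear approximations. These approximations are expensive. The number of $p$-efficient points can be exponential in $r$, and in the continuous case each new point or cut requires multivariate integration. The question remains whether a small linear program can replace the probabilistic constraint.

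There is a natural candidate. Luedtke, Ahmed, Nemhauser (2010) proved that (1) is NP-hard for finite distributions and gave a mixed integer formulation that is now standard. Its linear relaxation treats the $r$ rows separately, so it is much smaller than (2), and also weaker. Yet they observed very small gaps on randomly generated instances.

This relaxation can be written down for any distribution. We denote its feasible set in the space of $z=Tx$ by $L_p$, so that

$$Z_p\subset\operatorname{conv}Z_p\subset L_p.$$

Our main results concern normal distributions with arbitrary, possibly singular, correlation matrices.

1. If $p$ and $r$ satisfy an explicit inequality, then $L_p=Z_p$ (Theorem 2). For $p=0.95$ the inequality allows $400\,000$ rows.
2. Let $r\to\infty$ and $2(1-p)\ln r\to\kappa>0$. The relaxation is eventually exact if $\kappa<1$. If $\kappa\ge1$, the largest factor by which it can increase the probability of violation tends to $e^{\kappa-1}/\kappa$ (Theorem 3).
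3. For large samples, and under a slightly stronger inequality, the error of the relaxation is of smaller order than the usual bound on the sampling error (Theorem 5). Up to a logarithmic factor, problem (2) can have an error of the same size (Theorem 6).

Normal probabilistic constraints are convex (Prékopa, 1971), and one can optimize over such sets by random walks (Kannan, Mount, Tayur, 1995). The explicit convex approximations in use are conservative in general (Nemirovski, Shapiro, 2006; Jiang, Xie, 2022; see also Küçükyavuz, Jiang, 2022). Lubin, Bienstock, Vielma (2015) give a compact approximation within a constant factor for one two-sided normal constraint. Sample approximation is consistent (Luedtke, Ahmed, 2008), but it leads to an integer program. The worst case guarantees for relaxations of finite models deteriorate as the number of scenarios grows (Ahmed, Xie, 2018). We know of no earlier theorem showing that the gap of the linear relaxation vanishes for general joint normal constraints.

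The closest analytic result is that of Prékopa (2001), who proved that the normal c.d.f. is concave for large arguments. Ehrhard's (1983) inequality gives concavity wherever $F\ge1/2$. This alone does not suffice, because the relaxation also makes use of points where $F$ is almost zero. We control these by a disjointness argument of Nazarov (2003), in the form used for polyhedra by Klivans, O'Donnell, Servedio (2008). The exponent in Theorem 5 is that of the univariate theorem of Kiefer, Wolfowitz (1976) on the concave majorant of an empirical c.d.f.

The paper is organized as follows. Section 2 defines the relaxation and gives a criterion for its exactness. Section 3 treats normal distributions, and Section 4 treats samples drawn from them. Section 5 deals with other distributions. Section 6 applies the results to problem (1) and to the multiobjective problems.

## 2 A linear relaxation of the probabilistic constraint and a criterion for its exactness

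We write $\varepsilon=1-p$, $G=1-F$ and $\mathbf 1=(1,\dots,1)^T$. The standard normal c.d.f. and p.d.f. are $\Phi$ and $\varphi$, and

$$\Psi=1-\Phi,\qquad a=\Phi^{-1}(p).$$

Let $q_i=\min\{v\mid P(\xi_i\le v)\ge p\}$. Every $z\in Z_p$ satisfies $z\ge q$.

**Definition 1.** $L_p$ is the set of those $z\in R^r$ for which there are nonincreasing functions $u_i:R\to[0,1]$, with $u_i=1$ on $(-\infty,q_i]$, such that

$$
z_i\ge q_i+\int_{q_i}^\infty u_i(v)\,dv,\quad i=1,\dots,r,\qquad E\min_i u_i(\xi_i)\ge p. \tag{3}
$$

The set $L_p$ is convex, and $L_p+R^r_+=L_p$. Taking for $u_i$ the indicator function of $(-\infty,z_i]$, we see that $Z_p\subset L_p$.

Suppose that $\xi$ has $N$ equally likely scenarios $\xi^1,\dots,\xi^N$. Put $q_{i0}=q_i$, and let $q_{i1}<q_{i2}<\cdots$ be the values of $\xi_i$ that exceed $q_i$. Only the numbers $u_{ij}=u_i(q_{ij})$, $j\ge1$, matter, and (3) becomes

$$
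\begin{aligned}
&z_i\ge q_i+\sum_{j\ge1}(q_{ij}-q_{i,j-1})u_{ij},\qquad 1\ge u_{i1}\ge u_{i2}\ge\cdots\ge0,\\
&w_\nu\le u_{ij}\quad\text{whenever }\xi_i^\nu=q_{ij},\ j\ge1,\\
&\sum_{\nu=1}^Nw_\nu\ge pN,\qquad 0\le w_\nu\le1.
\end{aligned}\tag{4}
$$

After complementing the variables, this is the linear relaxation of the extended formulation of Luedtke, Ahmed, Nemhauser (2010). In each row at most $\varepsilon N$ scenarios exceed $q_i$, and we may put $w_\nu=1$ if $\xi^\nu\le q$. Thus (4) has $O(r+r\varepsilon N)$ variables and constraints.

The following description rests on the threshold construction familiar from submodular optimization. For the role of submodularity in (4), see Kılınç-Karzan, Küçükyavuz, Lee (2022).

**Lemma 1.** *We have $z\in L_p$ if and only if there is a random vector $Y$ such that*

$$Y\ge q,\qquad EY\le z,\qquad EF(Y)\ge p. \tag{5}$$

*Proof.* Assume (3). Let $U$ be uniform on $(0,1)$ and independent of $\xi$, and put $Y_i=\sup\{v\mid u_i(v)\ge U\}$. Then $Y_i\ge q_i$ and $P(Y_i>v)\le u_i(v)$, so $EY_i\le z_i$. If $U\le\min_iu_i(\xi_i)$, then $\xi\le Y$. Hence $EF(Y)\ge p$.

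Conversely, assume (5) and put $u_i(v)=P(Y_i\ge v)$. Since $P(Y\ge y)\le\min_i u_i(y_i)$ for every $y$, we obtain (3). □

The convex hull of $Z_p$ is obtained by requiring $F(Y)\ge p$ with probability one. The relaxation requires it only on the average.

**Definition 2.** We call $\xi$ a *convex image of a normal vector* if $\xi_i=f_i(\zeta)$, where $\zeta$ is standard normal in some $R^n$, the functions $f_i:R^n\to R$ are convex, and each $\xi_i$ has a continuous c.d.f.

Every normal vector with positive variances is of this kind. We recall the following result.

**Theorem 1.** (Ehrhard, 1983) *Let $\zeta$ be standard normal, let $K,K'$ be closed convex sets of positive probability, and let $0<\lambda<1$. Then*

$$\Phi^{-1}\big(P(\zeta\in\lambda K+(1-\lambda)K')\big)\ge\lambda\Phi^{-1}\big(P(\zeta\in K)\big)+(1-\lambda)\Phi^{-1}\big(P(\zeta\in K')\big).$$

Let $\xi$ be as in Definition 2. Then $F$ is continuous. Also $F<1$, because a nonconstant convex function on $R^n$ is unbounded from above. By Theorem 1, $\Phi^{-1}\circ F$ is concave on the open convex set $\{F>0\}$, so it has a supergradient at each point $s$ of that set. Thus there is a vector $g$ such that

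$$
F(y)\le H_\alpha\big(g^T(y-s)\big)\quad\text{for all }y, \tag{6}
$$

where

$$\alpha=\Phi^{-1}(F(s)),\qquad H_\alpha(v)=\Phi\big(\alpha+v/\varphi(\alpha)\big).$$

We call any such $g$ a *slope* of $F$ at $s$. If $F$ is differentiable at $s$, then $g=\nabla F(s)$. Since $F$ is nondecreasing and has supremum $1$, every slope is nonnegative and nonzero.

**Remark 1.** The function $H_\alpha$ is convex to the left of its inflection point and concave to the right. Suppose that a tangent drawn to the concave part is at least as large as $H_\alpha$ at a point $-\ell$. Then it is so on all of $[-\ell,\infty)$. This is clear on the concave part. Between $-\ell$ and the inflection point, the difference of the tangent and $H_\alpha$ is concave and nonnegative at both ends.

**Lemma 2.** *Let $\xi$ be a convex image of a normal vector, let $p>1/2$, and let $\ell\ge0$ satisfy*

$$\ell+\Phi\big(a-\ell/\varphi(a)\big)\le p. \tag{7}$$

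*Suppose that at each $s$ with $F(s)=p$ there is a slope $g$ with $g^T(s-q)\le\ell$. Then $L_p=Z_p$.*

*Proof.* Suppose that $z\in L_p$ and $F(z)<p$. Choose $\lambda>0$ so that $s=z+\lambda\mathbf 1$ satisfies $F(s)=p$, and take the corresponding slope $g$.

The tangent of $H_a$ at $0$ is $p+v$. By (7) and Remark 1, it majorizes $H_a$ on $[-\ell,\infty)$. For $y\ge q$ we have $g^T(y-s)\ge-\ell$, so (6) gives

$$F(y)\le p+g^T(y-s).$$

With $Y$ from Lemma 1 we obtain $p\le EF(Y)\le p-\lambda g^T\mathbf 1<p$, a contradiction. □

## 3 The case of a normally distributed random vector

In this section and the next, $\xi$ is normal with positive variances. The sets $Z_p$ and $L_p$ transform in the same way under shifts and positive scalings of the coordinates. In the proofs we may therefore assume that each $\xi_i$ is standard normal. Then $q=a\mathbf 1$.

### 3.1 Exactness of the relaxation

We use the standard facts that $h=\varphi/\Psi$ is increasing and that $v\le h(v)\le v+1/v$ for $v>0$.

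**Lemma 3.** *Let $\xi$ be normal with standard normal components. Let $a_0\ge0$, $t\ge a_0+1$ and $r\Psi(t)\le\varepsilon_0<1$. If $s\ge a_0\mathbf 1$ and $G(s)\le\varepsilon_0$, then $F$ has a slope $g$ at $s$ with*

$$g^T(s-a_0\mathbf 1)\le\varepsilon_0\,(t+1/t)(t-a_0).$$

*Proof.* First let the correlation matrix $(\rho_{ij})$ be nonsingular, and let $g=\nabla F(s)$. The event

$$B_i=\{\xi_j-s_j\le\rho_{ij}(\xi_i-s_i)\ \text{ for all }j\ne i\}$$

depends only on the variables $\xi_j-\rho_{ij}\xi_i$. It is therefore independent of $\xi_i$, and $g_i=\varphi(s_i)P(B_i)$.

On $B_i\cap\{\xi_i>s_i\}$, the $i$th component of $\xi-s$ is positive and strictly larger than all the others. These $r$ events are thus disjoint subsets of $\{\xi\not\le s\}$. Their probabilities $\pi_i=P(B_i)\Psi(s_i)$ satisfy

$$
g_i=\pi_ih(s_i),\qquad 0\le\pi_i\le\Psi(s_i),\qquad\sum_i\pi_i\le G(s). \tag{8}
$$

A singular correlation matrix is a limit of nonsingular ones, and the corresponding c.d.f.'s converge pointwise. Along a subsequence the numbers $\pi_i$ converge too. Hence a vector $g$ satisfying (6) and (8) exists in all cases.

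Define $\Lambda$ on $[0,\Psi(a_0)]$ by $\Lambda(0)=0$ and

$$\Lambda(\Psi(v))=\varphi(v)(v-a_0),\qquad v\ge a_0.$$

If $\pi_i=\Psi(v_i)>0$, then $v_i\ge s_i$, so

$$g_i(s_i-a_0)\le\pi_ih(v_i)(v_i-a_0)=\Lambda(\pi_i).$$

The resulting bound also holds if $\pi_i=0$.

We have $\Lambda'(\Psi(v))=v(v-a_0)-1$, which increases with $v$. Hence $\Lambda$ is concave. Let $\mu_0+\mu_1\pi$ be its tangent at $\Psi(t)$. Here $\mu_1\ge0$ because $t\ge a_0+1$, and $\mu_0\ge\Lambda(0)=0$. It follows that

$$
g^T(s-a_0\mathbf 1)\le r\mu_0+\varepsilon_0\mu_1\le\frac{\varepsilon_0}{\Psi(t)}\big(\mu_0+\mu_1\Psi(t)\big)=\varepsilon_0h(t)(t-a_0).
$$

The bound $h(t)\le t+1/t$ completes the proof. □

**Theorem 2.** *Let $p>1/2$. Choose $t\ge a+1$ with $r\Psi(t)\le\varepsilon$, and put*

$$\ell=\varepsilon\,(t+1/t)(t-a). \tag{9}$$

*If $\ell$ satisfies (7), then $L_p=Z_p$ for every normal random vector in $R^r$ with positive variances.*

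*Proof.* Apply Lemma 3 with $a_0=a$ and $\varepsilon_0=\varepsilon$, and then Lemma 2. □

The table lists some cases covered by the theorem.

| $p$ | $t$ | left side of (7), rounded up | exact for all $r$ up to |
|---|---|---|---|
| 0.8 | 2.26 | 0.7956 | 16 |
| 0.9 | 3.6 | 0.8992 | 600 |
| 0.95 | 5.18 | 0.9498 | 400 000 |
| 0.99 | 11 | 0.9620 | $10^{25}$ |

Since the theorem identifies two sets, it applies to every choice of $A$, $T$, $b$, $c$ in (1).

### 3.2 The threshold

Let $\Gamma(p,r)$ be the supremum of $G(z)/\varepsilon$ over all normal vectors in $R^r$ with positive variances and all $z\in L_p$. Thus $\Gamma\ge1$, with equality if and only if the relaxation is always exact.

**Theorem 3.** *Let $r\to\infty$ and $2(1-p)\ln r\to\kappa$, where $0<\kappa<\infty$. If $\kappa<1$, then $\Gamma(p,r)=1$ for all large $r$. If $\kappa\ge1$, then*

$$\Gamma(p,r)\to e^{\kappa-1}/\kappa.$$

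*Proof.* Define $t$ by $r\Psi(t)=\varepsilon$. Then $t^2\sim2\ln r$, $a\to\infty$ and $a=o(t)$. The number $\ell$ in (9) tends to $\kappa$, and so does the left side of (7). Theorem 2 settles the case $\kappa<1$.

*Lower bound.* We may assume $\kappa>1$. Let the components of $\xi$ be independent. Put $\tau=(1-1/\kappa)\varepsilon$ and define $v$ by $r\Psi(v)=\varepsilon/\kappa$. Let $Y=a\mathbf 1$ with probability $\tau$, and $Y=v\mathbf 1$ otherwise. Then $EG(Y)\le\tau+\varepsilon/\kappa=\varepsilon$. By Lemma 1, $v'\mathbf 1\in L_p$ for $v'=v-\tau(v-a)$.

Since $v-v'\to0$ and $v(v-v')\to\kappa-1$, we have $\Psi(v')/\Psi(v)\to e^{\kappa-1}$. Therefore

$$G(v'\mathbf 1)\sim r\Psi(v')\sim\varepsilon e^{\kappa-1}/\kappa.$$

*Upper bound.* Let $\kappa\ge1$, and suppose that $\Gamma>\lambda>1$ along a subsequence, with $\lambda$ fixed. Moving a point of $L_p$ in the direction $\mathbf 1$, we find $s\in L_p$ with $G(s)=\lambda\varepsilon$. By Lemma 3 there is a slope $g$ at $s$ with $g^T(s-q)\le\lambda\ell$. In (6) we now have $\Psi(\alpha)=\lambda\varepsilon$, so $\alpha\to\infty$.

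Fix $0<\theta<1/(\lambda\kappa)$ and put

$$\alpha'=\sqrt{\alpha^2+2\ln(1/\theta)},\qquad v_0=\varphi(\alpha)(\alpha'-\alpha).$$

The tangent of $H_\alpha$ at $v_0$ is $1-\Psi(\alpha')+\theta(v-v_0)$, and

$$\Psi(\alpha')\sim\theta\lambda\varepsilon,\qquad v_0\sim\lambda\varepsilon\ln(1/\theta).$$

At $v=-\lambda\ell$ this tangent tends to $1-\theta\lambda\kappa>0$, while $H_\alpha$ tends to $0$. By Remark 1, for large $r$ the tangent majorizes $H_\alpha$ on $[-\lambda\ell,\infty)$.

Let $Y$ correspond to $s$ by Lemma 1. From (6) we get

$$p\le EF(Y)\le1-\Psi(\alpha')-\theta v_0.$$

In the limit, $\theta\lambda(1+\ln(1/\theta))\le1$. Letting $\theta\to1/(\lambda\kappa)$, we obtain $\lambda\le e^{\kappa-1}/\kappa$. □

## 4 The case of a discrete distribution obtained by sampling

Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$. The symbols $\hat P$, $\hat F$, $\hat G$, $\hat q$, $\hat Z_p$, $\hat L_p$ refer to their empirical distribution. We say that $z$ *violates* scenario $\nu$ if $\xi^\nu\not\le z$. Put $k=\varepsilon N$. Then $\hat Z_p$ consists of the points that violate at most $k$ scenarios, and $\hat L_p$ is the polyhedron described by (4).

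### 4.1 An upper bound for the linear relaxation

First we strengthen the tangent inequality used in Lemma 2. If it is nearly an equality at a point $y$, then the events $\{\xi\le y\}$ and $\{\xi\le s\}$ nearly coincide. Write $O_y=\{v\in R^r\mid v\le y\}$.

**Lemma 4.** *Let $\xi$ be normal with standard normal components. Let $s\ge a_0\mathbf 1$ and $\varepsilon'=G(s)\le0.11$. Suppose that $g$ is a slope at $s$ with $g^T(s-a_0\mathbf 1)\le0.85$. Then for every $y\ge a_0\mathbf 1$ the number*

$$\delta(y)=F(s)+g^T(y-s)-F(y)$$

*is nonnegative, and*

$$P(\xi\in O_y\triangle O_s)\le40\sqrt{\varepsilon'\delta(y)}+200\,\delta(y). \tag{10}$$

*Proof.* Put $w=G(y)$. We first show that

$$\delta(y)\ge0.01\big(\sqrt w-\sqrt{\varepsilon'}\big)^2. \tag{11}$$

Let $Q=\Psi^{-1}$ and $I=\varphi\circ Q$, so that $Q'=-1/I$ and $I'=Q$. If $w<1$, then (6), with $\alpha=Q(\varepsilon')$, gives

$$
\delta(y)\ge w-\varepsilon'+\varphi(\alpha)\big(Q(w)-\alpha\big)=\int_{\varepsilon'}^w\Big(1-\frac{I(\varepsilon')}{I(v)}\Big)dv. \tag{12}
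$$

For $0<v\le1/4$ we have

$$\frac{vI'(v)}{I(v)}=\int_0^\infty\exp\Big(-u-\frac{u^2}{2Q(v)^2}\Big)du.$$

This decreases in $v$ and exceeds $0.53$ at $v=1/4$. Hence $I(v)/\sqrt v$ increases on $(0,1/4]$. There are four cases.

(a) If $w\le1/4$, then (12) gives
$$\delta(y)\ge\int_{\varepsilon'}^w\big(1-\sqrt{\varepsilon'/v}\big)dv=\big(\sqrt w-\sqrt{\varepsilon'}\big)^2.$$

(b) Let $1/4<w\le0.89$. The integrand in (12) is nonnegative on $[\varepsilon',1-\varepsilon']$. Hence $\delta(y)\ge(1/2-\sqrt{0.11})^2>0.01$.

(c) Let $0.89<w\le0.97$. Then $Q(w)\ge-1.9$ and $\alpha\ge1.2$, so $\varphi(\alpha)(\alpha-Q(w))\le3.1\,\varphi(1.2)<0.61$. Hence $\delta(y)\ge0.78-0.61>0.01$.

(d) Let $w>0.97$. Since $g^T(y-s)\ge-0.85$, we have $\delta(y)\ge0.97-0.11-0.85=0.01$.

This proves (11). Consequently $\delta(y)\ge0$ and

$$|F(y)-F(s)|\le20\sqrt{\varepsilon'\delta(y)}+100\,\delta(y). \tag{13}$$

Let $y^+$ and $y^-$ be the componentwise maximum and minimum of $y$ and $s$. Both are at least $a_0\mathbf 1$. Since $O_{y^-}=O_y\cap O_s$ and $O_{y^+}\supset O_y\cup O_s$, we have

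$$\delta(y^+)+\delta(y^-)\le\delta(y),\qquad P(\xi\in O_y\triangle O_s)\le F(y^+)-F(y^-).$$

Applying (13) to $y^+$ and $y^-$, we obtain (10). □

We also need the relative deviation inequalities of Vapnik and Chervonenkis.

**Theorem 4.** (see Boucheron, Bousquet, Lugosi, 2005, Section 5.1) *Let $\mathcal B$ be a suitably measurable class of sets that cuts out at most $S$ subsets from any $2N$ points. Let $0<\beta<1$ and $\Delta=4N^{-1}\ln(8S/\beta)$. With probability at least $1-\beta$, all $B\in\mathcal B$ satisfy*

$$P(B)-\hat P(B)\le\sqrt{\Delta P(B)},\qquad\hat P(B)-P(B)\le\sqrt{\Delta\hat P(B)}.$$

Together these inequalities imply

$$|\hat P(B)-P(B)|\le\sqrt{\Delta P(B)}+\Delta. \tag{14}$$

**Theorem 5.** *There are absolute constants $C_1,C_2$ with the following property. Let $\xi$ be normal with positive variances. Let $p\ge0.9$, and suppose that $t$ in Theorem 2 can be chosen so that $\ell\le0.8$. Let $0<\beta\le1/2$, put $d=r\ln N+\ln(1/\beta)$, and assume $k\ge C_1d$. Then with probability at least $1-\beta$:*

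(i) *every $z\in\hat L_p$ violates at most $k+C_2k^{1/3}d^{2/3}$ scenarios;*

(ii) *$Z_{p+\tau}\subset\hat Z_p\subset\hat L_p\subset Z_{p-\tau}$, where $\tau=C_2\,\varepsilon\sqrt{d/k}$.*

The condition $\ell\le0.8$ holds for $p=0.9$, $r\le300$, for $p=0.95$, $r\le60\,000$, and for $p=0.99$, $r\le10^{21}$. Take $t=3.42$, $4.8$ and $10$, respectively.

*Proof.* Apply Theorem 4 to the sets $O_y\setminus O_z$, where infinite components are allowed in $y$ and $z$. We may take $S=(2N+1)^{2r}$. Then $\Delta=O(d/N)$, so $\Delta/\varepsilon$ is as small as we please if $C_1$ is large. We work on the event where (14) holds. In particular,

$$P(B)\ge1.03\,\varepsilon\quad\text{implies}\quad\hat P(B)\ge1.02\,\varepsilon. \tag{15}$$

Define $a_0$ by $\Psi(a_0)=1.03\,\varepsilon$. Applying (15) to the events $\{\xi_i>a_0\}$, we get $\hat q\ge a_0\mathbf 1$. Moreover $a_0>1$ and $\int_{a_0}^ah=\ln1.03$, so $0<a-a_0\le0.03$.

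Let $s\in\hat L_p$ satisfy $G(s)\le1.03\,\varepsilon$. By Lemma 3 and $t-a\ge1$, there is a slope $g$ at $s$ with

$$g^T(s-a_0\mathbf 1)\le1.03^2\,\ell<0.85.$$

Thus Lemma 4 applies. Let $y\ge\hat q$ and write $\delta=\delta(y)$. We use (14) for $O_y\setminus O_s$ and $O_s\setminus O_y$, and then (10):

$$
\begin{aligned}
\hat F(y)-\hat F(s)&\le F(y)-F(s)+2\sqrt{\Delta\,P(\xi\in O_y\triangle O_s)}+2\Delta\\
&\le g^T(y-s)-\delta+13\,\Delta^{1/2}(\varepsilon\delta)^{1/4}+29\,(\Delta\delta)^{1/2}+2\Delta.
\end{aligned}
$$

For $\mu\ge0$ we have $\mu\delta^{1/4}\le\delta/2+\mu^{4/3}$ and $\mu\delta^{1/2}\le\delta/2+\mu^2/2$. As $\Delta\le\varepsilon$, it follows that

$$\hat F(y)\le\hat F(s)+g^T(y-s)+K\varepsilon^{1/3}\Delta^{2/3},$$

where $K$ is an absolute constant.

Now substitute the random vector $Y$ given by Lemma 1 for $s$ and the empirical distribution, and take expectations with the sample fixed. We obtain

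$$\hat G(s)\le\varepsilon+K\varepsilon^{1/3}\Delta^{2/3}. \tag{16}$$

If $C_1$ is large, the right side is less than $1.02\,\varepsilon$. By (15), no point of $\hat L_p$ can then have $G=1.03\,\varepsilon$. No point can have a larger value either, since moving it in the direction $\mathbf 1$ would produce that value. Hence (16) holds for all $s\in\hat L_p$. Multiplication by $N$ gives (i).

By (14) and (16), every $s\in\hat L_p$ satisfies $G(s)\le\varepsilon+(K+3)\sqrt{\varepsilon\Delta}$. Conversely, if $G(z)\le\varepsilon-2\sqrt{\varepsilon\Delta}$, then (14) gives $\hat G(z)\le\varepsilon$. This proves (ii). □

Relative to $\varepsilon$, the bound on the sampling error is of order $(d/k)^{1/2}$. Dropping the integrality restrictions adds an error of order only $(d/k)^{2/3}$.

### 4.2 A lower bound for the convexified problem

Every convex relaxation contains $\operatorname{conv}\hat Z_p$, the set used in (2). The next theorem therefore applies to all of them.

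**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. Let $\xi$ have $r\ge2$ independent standard normal components. Suppose that $n=k/r$ is an integer, $n\ge C$ and $N\ge Ck^2$. With probability at least $c$, some point of $\operatorname{conv}\hat Z_p$ violates at least $k+c\,k^{1/3}r^{2/3}$ scenarios.*

*Proof.* Fix a row and arrange its sample values as $v_0>v_1>\cdots$. Exactly $j$ of them exceed $v_j$. Put $m=\lfloor n^{2/3}\rfloor$. Call the row *good* if at least $n+n^{1/3}$ values exceed $(v_{n-m}+v_{n+m})/2$.

Given $v_{n-m}$ and $v_{n+m}$, the number of values above their midpoint is $n-m+1+X$, where $X$ is binomial with $2m-1$ trials. Let $\theta$ be its success probability, and put $\rho=\Psi(v_{n-m})/\Psi(v_{n+m})$. The logconcavity of $\Psi$ gives

$$\theta\ge\frac{\sqrt\rho-\rho}{1-\rho}\ge\frac\rho2.$$

Since $\rho$ is a ratio of uniform order statistics, $E(1-\rho)=2m/(n+m+1)$. By Markov's inequality, $\theta\ge1/2-2m/n$ with probability at least $1/2$.

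The binomial distribution with parameters $2m-1$ and $1/2-2m/n$ has mean at least $m-1/2-4n^{1/3}$. Its standard deviation is asymptotic to $n^{1/3}/\sqrt2$. By the central limit theorem, for large $n$ a row is good with probability bounded below by a positive absolute constant.

The rows are independent. Hence there is an absolute constant $c'>0$ such that, with probability at least $c'$, at least $\max(2,c'r)$ rows are good.

The probability that some scenario is among the $2n$ largest in two different rows is at most

$$N\binom r2\Big(\frac{2n}N\Big)^2\le\frac{2k^2}N.$$

For large $C$ this is at most $c'/2$, and we exclude this event.

Select an even number of good rows, at least $c'r/2$, and split them into two equal groups. Define $z'$ by taking $v_{n+m}$ in the first group, $v_{n-m}$ in the second and $v_n$ in all other rows. Define $z''$ by interchanging the groups. Each of these points violates at most $rn=k$ scenarios. Their midpoint violates at least

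$$k+\frac{c'}2\,rn^{1/3}=k+\frac{c'}2\,k^{1/3}r^{2/3}$$

scenarios. □

Theorems 5 and 6 both apply when $N$ is a large constant multiple of $k^2$ and $k/(r\ln k)$ is large. Thus the exponents of $k$ and $r$ in Theorem 5 (i) are best possible, even if all $p$-efficient points are used.

## 5 The case of other distributions

The normality of the marginal distributions is not essential.

**Corollary 1.** *Theorems 2 and 5 remain valid if $\xi_i=f_i(\zeta_i)$, where $\zeta$ is normal with positive variances and arbitrary correlations, and each $f_i:R\to R$ is strictly increasing and convex.*

*Proof.* The coordinatewise map $f^{-1}$ carries quantiles to quantiles and preserves the values of both the true and the empirical c.d.f. If $Y$ satisfies (5), then $Ef^{-1}(Y)\le f^{-1}(z)$ by Jensen's inequality. Thus $f^{-1}$ maps the relaxation for $\xi$ into that for $\zeta$, and the assertions follow. □

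This covers lognormal, exponential and Pareto marginals joined by a normal copula.

For general convex images we do not have Lemma 3. A subdivision argument takes its place, at the price of a stronger condition on $p$.

**Theorem 7.** *Let $\xi$ be a convex image of a normal vector, let $p>1/2$, and put $m=\lfloor1/(2\Psi(a/2))\rfloor$. If an integer $j\ge0$ satisfies*

$$r\le m^j,\qquad 2^ja\varphi(a)\le p-1/2,$$

*then $L_p=Z_p$. In particular, there is an absolute constant $C$ such that $L_p=Z_p$ whenever $r\ge2$ and $1-p\le\exp(-C\sqrt{\ln r})$.*

*Proof.* The number $\ell=2^ja\varphi(a)$ satisfies (7), because $a-\ell/\varphi(a)\le0$. Let $F(s)=p$ and let $g$ be a slope at $s$. By Lemma 2 it suffices to show that $\sigma=g^T(s-q)\le\ell$. We may assume $\sigma>0$. Put

$$y(\lambda)=s-\lambda(s-q),\qquad\lambda_0=a\varphi(a)/\sigma.$$

For a set $J$ of rows let $F_J(y)=P(\xi_i\le y_i,\ i\in J)$. We claim that for each $n=0,\dots,j$ there is a nonempty $J$ with

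$$|J|\le m^{j-n},\qquad F_J\big(y(2^n\lambda_0)\big)\le1/2.$$

For $n=0$ take all rows and use (6). Given $J$ for some $n<j$, split it into at most $m$ parts, each of size at most $m^{j-n-1}$. By Boole's inequality one part $J'$ satisfies

$$1-F_{J'}\big(y(2^n\lambda_0)\big)\ge\frac1{2m}\ge\Psi(a/2).$$

The function $\Phi^{-1}(F_{J'}(y(\lambda)))$ is concave in $\lambda$ by Theorem 1. It is at least $a$ at $0$ and at most $a/2$ at $2^n\lambda_0$. It is therefore at most $0$ at $2^{n+1}\lambda_0$, which proves the claim.

For $n=j$ we obtain a single row $i$ with $y_i(2^j\lambda_0)<q_i$. Hence $2^j\lambda_0>1$, that is, $\sigma<\ell$.

As $p\to1$, we have $a^2\sim2\ln(1/\varepsilon)$ and $\ln m\sim a^2/8$. The largest admissible $j$ is asymptotic to $a^2/(2\ln2)$. Thus $\ln(m^j)\sim\ln^2(1/\varepsilon)/(4\ln2)$, and the last assertion follows. □

Theorem 7 applies, for example, to $\xi=D\eta$, where $D$ is a nonnegative matrix without zero rows and $\eta$ has independent exponential or lognormal components.

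Logconcavity alone does not make the relaxation exact. It does give a bound independent of $r$.

**Theorem 8.** *If $F$ is logconcave, then for every $0<p<1$ and every $z\in L_p$ we have*

$$q+\frac1p(z-q)\in Z_p.$$

*The factor $1/p$ cannot be replaced by a smaller number that is independent of $r$.*

*Proof.* Take $Y$ from Lemma 1, and put $\mu=EF(Y)\ge p$ and $s=E[F(Y)Y]/\mu$. We apply Jensen's inequality to $\ln F$ and then to $v\ln v$:

$$\ln F(s)\ge\frac1\mu E[F(Y)\ln F(Y)]\ge\ln\mu\ge\ln p.$$

Thus $s\in Z_p$. Since $s-q=E[F(Y)(Y-q)]/\mu\le(z-q)/p$, the first assertion follows.

Now let $\xi$ be uniform on $[0,1]^r$, so that $q=p\mathbf 1$. Take $Y=\mathbf 1$ with probability $p$ and $Y=q$ otherwise. Then $z=q+p\varepsilon\mathbf 1\in L_p$. The point $q+\lambda(z-q)$ belongs to $Z_p$ only if $\lambda\ge(p^{1/r}-p)/(p\varepsilon)$. This bound tends to $1/p$ as $r\to\infty$. □

## 6 Applications

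Theorem 5 yields a linear description of polynomial size.

**Corollary 2.** *Let $\xi$ be normal with positive variances, or as in Corollary 1. Let $p\ge0.9$, $\ell\le0.8$ and $0<\gamma<1$. There is a sample size for which system (4) has*

$$O\Big(\frac{r^2}{\gamma^2}\ln\frac r{\gamma\varepsilon}\Big)$$

*variables and constraints and, with probability at least $1-1/N$, satisfies*

$$\{z\mid G(z)\le(1-\gamma)\varepsilon\}\subset\hat L_p\subset\{z\mid G(z)\le(1+\gamma)\varepsilon\}.$$

*Proof.* In Theorem 5 take $\beta=1/N$ and $N=\lceil Cr\gamma^{-2}\varepsilon^{-1}\ln(r/(\gamma\varepsilon))\rceil$, with a large absolute constant $C$. □

To solve (1) with this accuracy in the probability level, we draw the sample, sort each row, and solve one linear program with the constraints (4) and $z=Tx$. This requires neither $p$-efficient points nor values or gradients of $F$.

The same applies to the multiobjective model of Prékopa (2007):

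$$
\begin{aligned}
&\min\Big\{\sup_{-c\in S_1}c^Tx+f^Ty\Big\}\\
&\text{subject to}\\
&Ax+By\ge b,\quad Tx+Wy\in S_0,\quad x\ge0,\ y\ge0.
\end{aligned}\tag{17}
$$

Here $S_0=Z_{p_0}(\xi)$ and $S_1=Z_{p_1}(\eta)$ are the level sets of two random vectors. Suppose that both satisfy the conditions of Theorem 5, and replace the two sets by their sampled relaxations.

Write the second relaxation as the set of those $v$ for which $Kv+K'u\ge k_0$ has a solution $u$. For $x\ge0$, linear programming duality turns the multiobjective term into

$$\min\{-k_0^T\mu\mid K^T\mu=x,\ K'^T\mu=0,\ \mu\ge0\}.$$

Problem (17) thus becomes a single linear program of polynomial size, and so does its dual.

Let $V(p_0,p_1)$ be the optimum value of (17), and let $\tau_0,\tau_1$ be the tolerances in Theorem 5 (ii). With probability at least $1-2\beta$, the optimum value of the linear program lies between

$$V(p_0-\tau_0,\ p_1+\tau_1)\quad\text{and}\quad V(p_0+\tau_0,\ p_1-\tau_1).$$

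The absolute constants in Section 4 have not been optimized, and we report no computational experiments.
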